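# Period One, Period Two, or Universal: A Trichotomy for Associative Memory Architectures

Claude

*Autonomous unpublished manuscript*

## Abstract

Hopfield-Fenchel-Young (HFY) networks retrieve memories by alternating two maps, a separation and a post-transformation, through a tied weight matrix. When both maps are gradients of convex functions, an energy decreases along trajectories. We determine what happens for all other choices. Take any two non-constant continuous maps, at least one of them bounded, and allow networks of any width. Exactly one of three cases occurs. In the first, the pair is an HFY pair up to sign, and all limit points are fixed points. In the second, one map is affine and symmetric, and limit points have period at most two. In every remaining case the architecture is *dynamically universal*: its networks robustly simulate any continuous dynamical system on a cube, for all time and with a fixed delay. Systems with local interactions need only linear width. Thus the HFY framework contains every architecture of this kind that always settles, and a single orbit of period three implies universality. Softmax attention, for example, becomes universal when it is followed by layer normalization with two unequal gains.

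## 1 Introduction

An associative memory answers a query by iterating an update until the state stops changing. Since Hopfield (1982), the standard guarantee that it stops has been an energy function. Energies are known for dense associative memories (Krotov and Hopfield, 2016), softmax attention (Ramsauer et al., 2021), and two-layer networks with convex Lagrangians (Krotov and Hopfield, 2021). Santos et al. (2025) brought discrete-time models of this kind together as **Hopfield-Fenchel-Young networks**. Their update is

$$q^{(t+1)}=g\big(X^\top f(Xq^{(t)})\big),\tag{1}$$

where the separation $f$ and the post-transformation $g$ are regularized argmax maps.

That framework was designed to cover Hopfield networks in general, but it gives only a sufficient condition for convergence. The update (1) makes sense for any $f$ and $g$, and many common maps are not regularized argmaxes. Examples include soft-capped attention, GELU, and layer normalization with a gain vector. Some of these could conceivably have an energy of another kind. Even without an energy, one might expect tied weights to keep the dynamics simple, as symmetric weights do in threshold networks (Goles and Olivos, 1980).

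**Main contributions.** We resolve both questions by classifying the pairs $(f,g)$.

- We prove a **trichotomy** (§3.2). Apart from HFY pairs and one classical family with period two, every architecture is dynamically universal. The criterion is explicit and needs no differentiability.
- We deduce that the HFY framework is **complete**: no other architecture settles for all weights, or even for almost all (§3.2).
- We show that universality is **efficient**. The periods that an architecture can sustain are at most one, at most two, or exponential in its width (§3.3).
- We classify several standard layers, and show that a post-transformation outside the framework already oscillates with a single softmax head (§4).

The convergence statements for the first two cases are known. The new result is that every other architecture is universal.

**Notation.** We write $t_+=\max(t,0)$ and $\mathrm{clip}(t)=\max(-1,\min(1,t))$. The planar rotation by $\alpha$ is $R_\alpha$, and $J=R_{\pi/2}$. The $P$th iterate of a map $T$ is $T^P$, and $D\varphi$ is the Jacobian of $\varphi$. A map $\varphi$ is *monotone* if $(\varphi(\theta')-\varphi(\theta))^\top(\theta'-\theta)\ge0$ for all $\theta,\theta'$.

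**Table of Contents.** §2 Background; §3 The Trichotomy; §4 Particular Cases; §5 Related Work; §6 Conclusions. Proofs are in Appendices A and B.

## 2 Background

### 2.1 Fenchel-Young maps

Let $\Omega$ be a closed convex function whose conjugate $\Omega^*$ is finite and differentiable. Its regularized argmax and Fenchel-Young loss (Blondel et al., 2020) are

$$\hat y_\Omega(\theta)=\nabla\Omega^*(\theta),\qquad L_\Omega(\theta,y)=\Omega(y)+\Omega^*(\theta)-\theta^\top y .$$

The loss is nonnegative and vanishes exactly when $y=\hat y_\Omega(\theta)$. We call $\hat y_\Omega$ an **FY map**. A continuous map is FY if and only if it is both a gradient and monotone. Softmax, entmax, normmax, SparseMAP, $\tanh$ and the identity are examples.

### 2.2 Architectures and networks

**Definition 1 (Architecture).** An *architecture* is a pair of non-constant continuous maps $f:\mathbb R^n\to\mathbb R^n$ and $g:\mathbb R^d\to\mathbb R^d$, at least one of which is bounded. A *network* with $H$ heads and $K$ groups is a map

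$$T(q)=G\big(X^\top F(Xq+b)+c\big),\qquad X\in\mathbb R^{Hn\times Kd}.\tag{2}$$

Here $F$ applies $f$ to each of $H$ blocks of coordinates, and $G$ applies $g$ to each of $K$ blocks. The *width* is $H+K$. The network is *bias-free* if $b=0$ and $c=0$.

A temperature can be absorbed in $f$. When $g$ is a scalar map, such as the identity or $\tanh$, the number $K$ is just the pattern dimension. Boundedness of one map makes the range of $T$ bounded, so no trajectory $q^{(t)}=T^t(q^{(0)})$ diverges.

If $f$ and $g$ are FY, then so are $F$ and $G$. In that case (2) is an HFY network, with the biases acting as linear terms in the two regularizers.

Replacing $(f,g,X,q)$ by $(-f,-g,-X,-q)$ leaves the dynamics unchanged. The architectures $(f,g)$ and $(-f,-g)$ are therefore equivalent.

## 3 The Trichotomy

### 3.1 Simulation

**Definition 2 (Simulation and universality).** Let $h:[0,1]^k\to(0,1)^k$ be continuous. A continuous self-map $T$ of a Euclidean space *$\epsilon$-simulates $h$ with delay $P$* if there are a compact set $\mathcal Q$, an affine encoder $e$ and an affine readout $r$ such that

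1. $r\circ e=\mathrm{id}$, $\ e([0,1]^k)\subseteq\mathcal Q$, and $r(\mathcal Q)\subseteq[0,1]^k$;
2. $T^P(\mathcal Q)\subseteq\operatorname{int}\mathcal Q$;
3. $\|r(T^P(q))-h(r(q))\|_\infty<\epsilon$ for all $q\in\mathcal Q$.

An architecture is **universal** if there is a $P$ such that, for all $k$, $h$ and $\epsilon>0$, one of its networks $\epsilon$-simulates $h$ with delay $P$.

By condition 2, the simulation continues forever, with error less than $\epsilon$ at each simulated step. It is also **robust**. By compactness, the conditions survive any change of $T$ that is small enough on a large enough compact set. In particular, they survive small changes of $X$, $b$ and $c$.

A universal architecture can replay any cyclic list of distinct patterns: choose $h$ to send a neighborhood of each pattern to the next one. It can also be chaotic. Let $h$ map each of two disjoint closed intervals over a neighborhood of their union. For small $\epsilon$, the intermediate value theorem along $e([0,1])$ shows that the readout can visit the two intervals in any prescribed infinite order.

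### 3.2 Main result

**Theorem 3 (Trichotomy).** *Every architecture has exactly one of the following types.*

- ***Type I.*** *Either $f$ and $g$ are both FY, or $-f$ and $-g$ are. Then every trajectory of every network satisfies $q^{(t+1)}-q^{(t)}\to0$.*
- ***Type II.*** *The architecture is not of type I, one map is affine with a symmetric matrix, and the other is FY up to sign. Then every trajectory of every network satisfies $q^{(t+2)}-q^{(t)}\to0$. For some network, $q^{(t+1)}-q^{(t)}\not\to0$ on a nonempty open set of queries.*
- ***Type III.*** *The architecture is of neither type above. Then it is universal.*

*If $f(0)\neq0$, the networks asserted to exist in types II and III can be chosen bias-free.*

The condition $f(0)\ne0$ holds for every attention map with values in the simplex. It cannot simply be dropped. The pair $(\tanh,-\tanh)$ has type III, but in its bias-free networks $(-1)^tq^{(t)}$ is a trajectory of the type I pair $(\tanh,\tanh)$.

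The proof, in Appendix B.1, has three ingredients. First, replicating one part of a network makes the feedback it receives from the other parts negligible, so tied weights can imitate one-way connections. Second, every type III pair contains a stable clock with at least four phases. Third, the clock can switch between heads, and four successive monotone gradient maps can compute an arbitrary one-hidden-layer network.

**Corollary 4 (Completeness; period three implies universality).**

1. *Suppose that, at every width, $q^{(t+1)}-q^{(t)}\to0$ for Lebesgue-almost every choice of parameters and query. Then the architecture has type I. If $f(0)\neq0$, it suffices to assume this for bias-free networks.*
2. *If one network has one periodic orbit of least period at least three, the architecture is universal.*

A continuous function that strictly decreases away from fixed points forces $q^{(t+1)}-q^{(t)}\to0$ on bounded trajectories. Part 1 therefore rules out a general energy of any form outside type I.

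### 3.3 Network size

**Proposition 5 (Linear width).** *Fix a type III architecture, $\epsilon>0$, an integer $\Delta$, and finitely many continuous functions from cubes of dimension at most $\Delta$ to $(0,1)$. Suppose each coordinate of $h:[0,1]^k\to(0,1)^k$ is one of these functions applied to some of the inputs, and each input is read by at most $\Delta$ coordinates. Then a network of width $O(k)$ $\epsilon$-simulates $h$ with the delay of Theorem 3. It can be chosen bias-free if $f(0)\ne0$.*

The proof is in Appendix B.2. Boolean networks of bounded degree are thereby simulated without error. Represent the bits by the intervals $[0,\frac13]$ and $[\frac23,1]$, let each gate output $\frac16$ or $\frac56$ on such inputs, and take $\epsilon=\frac16$.

For example, consider the counter with bits $a_i$ and carries $c_i$:

$$a_i\leftarrow a_i\oplus c_i,\qquad c_{i+1}\leftarrow a_i\wedge c_i,\qquad c_1\leftarrow1 .$$

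On $k$ variables it has period $2^{k/2}$. Hence every type III architecture robustly generates cycles of bit patterns whose length is exponential in the width.

## 4 Particular Cases

### 4.1 Standard layers

Let $\mathrm{LN}_\eta(z)=\eta\odot(z-\mu_z\mathbf 1)/\sqrt{\sigma_z^2+\varepsilon}+\delta$. Here $\mu_z$ and $\sigma_z^2$ are the mean and variance of the entries of $z$, the gain vector $\eta$ is positive, and $\varepsilon>0$. Attention and normalization maps act on at least two coordinates.

| Separation $f$ | Post-transformation $g$ | Type |
|---|---|---|
| softmax, entmax, normmax | identity, $\tanh$, or $\mathrm{LN}_\eta$ with equal gains | I |
| softmax, entmax, normmax | $\mathrm{LN}_\eta$ with two unequal gains | III |
| softmax | $Az$, with $A\ne0$ symmetric positive semidefinite | I |
| softmax | $Az$, with $A$ symmetric and not positive semidefinite | II |
| softmax | $Az$, with $A$ not symmetric | III |
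| $\kappa(\theta_i)/\sum_j\kappa(\theta_j)$, with $\log\kappa$ smooth and not affine | identity | III |
| GELU, or $t\mapsto t^2$ | $\tanh$ | III |

With equal gains $\eta_1$, layer normalization is the gradient of the convex function $\eta_1d\sqrt{\sigma_z^2+\varepsilon}+\delta^\top z$. Otherwise its Jacobian at the origin, $\varepsilon^{-1/2}\operatorname{diag}(\eta)(I-\mathbf 1\mathbf 1^\top/d)$, is not symmetric.

For normalized kernels, $\partial_jf_i=-f_if_j\,(\log\kappa)'(\theta_j)$ when $i\ne j$, which is not always symmetric in $i$ and $j$. This row includes softmax with $\tanh$-capped scores. In the last row, neither map is affine and neither $f$ nor $-f$ is monotone.

Santos et al. (2025) assume a scalar gain for layer normalization and a symmetric output matrix for hetero-association. Any violation of either assumption, however small, gives a universal architecture. The delay and the constant in Proposition 5 do depend on the violation.

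### 4.2 One head and one group

Theorem 3 uses many copies of $f$ and $g$. Stable oscillation already occurs in the single-head model (1).

A map $g$ is *cyclically monotone* if, for every finite list $z_1,\dots,z_p$, the identity permutation maximizes $\sum_ig(z_i)^\top z_{\pi(i)}$. For continuous maps on the whole space, this is equivalent to being FY (Rockafellar, 1970, §§24–25).

**Proposition 6 (Oscillation with one softmax head).** *Let $g$ be a continuous map from an open subset of $\mathbb R^d$ to $\mathbb R^d$ that is not cyclically monotone. There are a pattern matrix $X$, a number $\beta>0$, and a cycle of at least two disjoint closed balls such that $q\mapsto g(X^\top\mathrm{softmax}(\beta Xq))$ sends each ball into the interior of the next.*

The proof is in Appendix B.3.

## 5 Related Work

Convergence in type I is the energy argument of Santos et al. (2025), whose predecessors include Kosko (1988), Ramsauer et al. (2021) and Krotov and Hopfield (2021). Millidge et al. (2022) proposed treating the separation as a free design choice. The period-two law in type II goes back to Goles and Olivos (1980), with extensions to subgradients of convex functions by Poljak and Turzík (1986) and to analog neurons by Marcus and Westervelt (1989). We include short proofs of both laws. Theorem 3 shows that there is no third law of this kind.

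Recurrent networks with unconstrained weights approximate general dynamical systems (Funahashi and Nakamura, 1993). Orponen (1996) and Šíma and Orponen (2003) simulated terminating computations in symmetric networks, using a clock and graded weights that suppress feedback. We borrow both ideas. Their clocks eventually stop because the energy is bounded below, whereas ours run forever.

The closest classification known to us is that of Ríos Wilson and Theyssier (2021). They locate the boundary of universality for certain symmetric finite automata networks as the update schedule and sign constraints vary. Here the schedule is fixed and the activation maps are arbitrary.

For recurrent self-attention, Tomihari and Karakida (2025) study oscillatory components and report positive Lyapunov exponents. Dehmamy et al. (2025) obtain energy descent by matching a preconditioner to the normalization gains. Both works use residual updates, which differ from (2).

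Our density arguments follow Cybenko (1989) and Leshno et al. (1993). Proposition 6 uses a finite form of the rearrangement behind polar factorization (Brenier, 1991).

## 6 Conclusions

For tied two-layer updates, the HFY condition is necessary, up to sign, as well as sufficient for all networks to settle. Outside it there is one family with period two. Every other architecture can simulate arbitrary dynamics, so weight tying alone gives no control over long-run behavior.

The classification concerns what some choice of weights can do. A particular trained network of type III may still converge. We have not classified discontinuous maps, pairs of unbounded maps, or residual and continuous-time updates.

## Appendix A. Fields Generated by an Activation Map

Let $\varphi:\mathbb R^n\to\mathbb R^n$ be continuous and non-constant. A *term* is a map

$$(w,x)\mapsto U^\top\varphi(Ux+Cw+b).$$

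The *state* $x$ and the *driver* $w$ have arbitrary dimensions, and the driver may be absent. Let $\mathcal K(\varphi)$ consist of the locally uniform limits of finite nonnegative combinations of terms. We call its members *fields*.

If $\psi\in\mathcal K(\varphi)$ has no driver, substitution gives $\mathcal K(\psi)\subseteq\mathcal K(\varphi)$. By Riemann sums, $\mathcal K(\varphi)$ contains every *mollification* $\tilde\varphi$, meaning a convolution of $\varphi$ with a smooth, compactly supported probability density. It therefore contains

$$U^\top D\tilde\varphi(Cw+b)\,Ux=\lim_{s\to0}\frac1{2s^2}\sum_{\pm}(\pm sU)^\top\tilde\varphi(\pm sUx+Cw+b).\tag{3}$$

Being constant, affine, monotone, or a gradient is preserved under locally uniform limits. So if $\varphi$ lacks one of these properties, all sufficiently fine mollifications lack it too.

### A.1 Linear fields and ridges

**Lemma 7 (Linear fields).** *Consider fields on $\mathbb R^2$. If $\varphi$ is a gradient, $\mathcal K(\varphi)$ contains $I$ or $-I$. Otherwise there is a $\tau\in\mathbb R$ such that it contains $\tau I+sJ$ for all $|s|\le1$. In both cases it contains one of $I,-I,J$.*

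*Proof.* If $\varphi$ is a gradient, some mollification has a nonzero symmetric Jacobian $A$. Choose $u$ with $u^\top Au\ne0$, and add the fields (3) for $U=ue_1^\top$ and $U=ue_2^\top$.

Otherwise some mollification has a nonsymmetric Jacobian, and (3) gives a field $M=S+aJ$ with $S$ symmetric and $a\ne0$. Then $M+J^\top MJ=(\operatorname{tr}S)I+2aJ$ is a field. Conjugating it by a reflection reverses the sign of $a$. Rescale and take convex combinations. For the last claim, take $s=0$ if $\tau\neq0$, and $s=1$ if $\tau=0$. ∎

**Lemma 8 (Ridges).** *If $\varphi$ is bounded, then $\varphi$ or $-\varphi$ satisfies*

$$(\varphi(\theta')-\varphi(\theta))^\top(\theta'-\theta)>0\quad\text{for some }\theta,\theta'.\tag{4}$$

*If $\varphi$ is bounded and satisfies (4), then $\mathcal K(\varphi)$ contains $a\,\rho(a^\top x+\ell(w))$ for every vector $a$, affine function $\ell$, and continuous nondecreasing $\rho:\mathbb R\to\mathbb R$.*

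*Proof.* Suppose the left side of (4) vanishes identically. The pair $(\theta,\theta+tu)$ gives $u^\top\varphi(\theta+tu)=u^\top\varphi(\theta)$. Now use the pair $(\theta',\theta+tu)$, divide by $t$, and let $t\to\infty$. Boundedness gives $u^\top(\varphi(\theta)-\varphi(\theta'))=0$ for every $u$, so $\varphi$ is constant. This contradiction proves the first claim.

Assume (4). Put $u=\theta'-\theta$ and $\sigma(t)=u^\top\varphi(\theta+tu)$. Then $\sigma$ is a bounded field with $\sigma(1)>\sigma(0)$. It suffices to show that $\rho$ lies in the cone $\mathcal C$ of one-dimensional undriven fields in $\mathcal K(\sigma)$. This cone contains all constants, since $|a|^{-1}a\,\sigma(at+b)\to\pm\sigma(b)$ as $a\to0^\pm$.

*Suppose $\sigma$ is nondecreasing.* After adding a constant and rescaling, its limits at $\mp\infty$ are $0$ and $1$. For a fine grid $t_0<\dots<t_m$ and large $a$, the function

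$$\rho(t_0)+\sum_{i=1}^m\big(\rho(t_i)-\rho(t_{i-1})\big)\,\sigma(a(t-t_i))$$

belongs to $\mathcal C$ and approximates $\rho$ uniformly on $[t_0,t_m]$.

*Suppose $\sigma$ is not nondecreasing.* Replace it by a mollification whose derivative takes both signs. By (3), $\mathcal C$ contains all affine functions. We show that $\mathcal C=C(\mathbb R)$.

If not, the Hahn–Banach theorem gives a nonzero compactly supported signed measure $\mu$ that is nonnegative on $\mathcal C$. It annihilates affine functions. Hence $m(t)=\int(t-s)_+\,d\mu(s)$ has compact support, and $m''=\mu$. For $a>0$, the function $v(b)=\int\sigma(at+b)\,m(t)\,dt$ is bounded and satisfies

$$a^2v''(b)=\int\sigma(at+b)\,d\mu(t)\ge0 .$$

A bounded convex function on $\mathbb R$ is constant, so this integral is zero. Differentiate it $j$ times in $a$ and let $a\to0$. This gives $\sigma^{(j)}(b)\int t^j\,d\mu=0$ for all $b$. Since $\sigma$ is not a polynomial, every moment of $\mu$ vanishes. Thus $\mu=0$, a contradiction. ∎

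A *ridge sum* is a finite sum of maps $a\,\rho(a^\top x)$ with continuous nondecreasing *profiles* $\rho$. Orthogonal conjugation preserves ridge sums.

Let $S=\sum_is_iu_iu_i^\top$ be positive definite, in spectral form, and let $Z$ be a finite set. A *staircase* $S^Z$ is a ridge sum $\sum_iu_i\rho_i(u_i^\top x)$ in which $\rho_i$ has the constant value $s_it$ near each $t\in u_i^\top Z$. It has the constant value $Sz$ near each $z\in Z$.

**Lemma 9 (Switching).** *Let $\varphi$ be bounded and satisfy (4). Let $w_0,\dots,w_{P-1}$ be distinct vertices of a polytope, $\phi_0,\dots,\phi_{P-1}$ ridge sums, and $\mathcal B$ a bounded set. Some $\Phi\in\mathcal K(\varphi)$ satisfies $\Phi(w_j,x)=\phi_j(x)$ for all $j$ and all $x\in\mathcal B$. If every ridge of $\phi_j$ is constant near $x\in\mathcal B$, then $\Phi$ is constant near $(w_j,x)$.*

*Proof.* We may assume that all profiles are nonnegative, because

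$$a\rho(a^\top x)=a\,\rho(a^\top x)_++(-a)\,\bar\rho(-a^\top x),\qquad\bar\rho(t)=(-\rho(-t))_+,$$

and $\bar\rho$ is nondecreasing. Multiply each profile by a nondecreasing cutoff, so that it vanishes far to the left and is unchanged near the arguments that arise from $\mathcal B$. Denote the resulting ridges of $\phi_j$ by $a_{ij}\rho_{ij}(a_{ij}^\top x)$.

Choose affine functions $\ell_j$ that vanish at $w_j$ and are negative at the other vertices. Set

$$\Phi(w,x)=\sum_{i,j}a_{ij}\,\rho_{ij}\big(a_{ij}^\top x+\kappa\ell_j(w)\big).$$

This is a field by Lemma 8. For large $\kappa$, only the ridges of $\phi_j$ contribute near $\{w_j\}\times\mathcal B$. Both claims follow. ∎

### A.2 From one-way connections to tied weights

Split a vector into *levels*, $x=(x_1,x_2,\dots)$. A self-map $\Phi$ is *$\varphi$-triangular* if each level $\Phi_j$ is a field in $\mathcal K(\varphi)$ with state $x_j$ and driver $(x_i)_{i<j}$.

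**Lemma 10 (Realization).** *Let $(f,g)$ be an architecture. Let $\Phi$ be $f$-triangular and $\Gamma$ be $g$-triangular, with the same levels. If $\Gamma\circ\Phi$ $\epsilon$-simulates $h$ with delay $P$, then so does a network. It can be chosen bias-free if $f(0)\ne0$.*

*Proof.* Write $x$ for the argument of $\Phi$ and $p$ for that of $\Gamma$. By robustness, we may make small locally uniform changes to both maps.

*Step 1: finite sums.* Replace every level by a finite sum of terms with positive rational coefficients.

*Step 2: removing biases when $f(0)\neq0$.* Choose $z_0\ne0$ with $q_0=g(z_0)\ne0$. Prepend a level of dimension $d$, with $\Phi_0\equiv z_0$ and $\Gamma_0(p_0)=g(p_0)$. Replace each bias $b$ in $\Phi$ by $b\,q_0^\top x_0/\|q_0\|^2$, and each bias $c$ in $\Gamma$ by $c\,z_0^\top p_0/\|z_0\|^2$.

The new composition resets $x_0$ to $q_0$, and agrees with the old one on the slice $x_0=q_0$. It therefore simulates $h$ on the product of a small closed ball around $q_0$ with $\mathcal Q$. Finally, choose $U$ with $U^\top f(0)=z_0$, and replace $\Phi_0$ by $s^{-1}(sU)^\top f(sUx_0)$ for a small rational $s>0$. No biases remain.

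*Step 3: restoring feedback.* Give level $j$ the weight $\omega_j=\delta^j$, with $\delta>0$ small and rational, and put $\Lambda=\operatorname{diag}(\omega_j^{-1}I)$. A summand of $\Phi_j$ has the form $\lambda U^\top f(Mx+b)$, where $M=(C,U,0)$. Replace it by the full vector

$$\lambda\omega_j\,\Lambda M^\top f(Mx+b).$$

Its level $j$ is the original summand and its later levels vanish. Each earlier level $i$ carries a factor $\omega_j/\omega_i\le\delta$, so the change is small.

Do the same for $\Gamma$. For each coordinate $i$, also add to $\Gamma$ a small positive rational multiple of $\Lambda M^\top g(Mp)$ with $M=e_1e_i^\top$.

Let $L$ be a common denominator of the scalar coefficients. Stack the matrices $M$ and their biases, repeating one with coefficient $a/L$ exactly $a$ times. The modified maps are then

$$\Phi(x)=L^{-1}\Lambda\mathbf U^\top F(\mathbf Ux+b),\qquad\Gamma(p)=L^{-1}\Lambda\mathbf V^\top G(\mathbf Vp+c).$$

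The added summands make $\mathbf V$ injective.

*Step 4: the network.* Put $\Pi=L^{-1}\Lambda\mathbf V^\top$ and $X=\mathbf U\Pi$. Since $X^\top=\mathbf VL^{-1}\Lambda\mathbf U^\top$, the network (2) satisfies

$$\Pi\circ T=\Gamma\circ\Phi\circ\Pi .$$

Let $\iota$ be a linear right inverse of the surjection $\Pi$. Take a closed cube $\mathcal B$ whose interior contains $\iota e([0,1]^k)$ and the bounded range of $T$. Then $T$ satisfies Definition 2 with the set $\Pi^{-1}(\mathcal Q)\cap\mathcal B$, encoder $\iota\circ e$, and readout $r\circ\Pi$. ∎

## Appendix B. Proofs of Main Text

### B.1 Proof of Theorem 3 and Corollary 4

The three types are exclusive and exhaustive by definition, and are unchanged by negating both maps. We prove the assertions about their dynamics.

**Convergence in types I and II.** Both $\Omega(\hat y_\Omega(\theta))=\theta^\top\hat y_\Omega(\theta)-\Omega^*(\theta)$ and $L_\Omega(\theta',\hat y_\Omega(\theta))$ are continuous. By compactness, bounded sequences $\theta_t,\theta'_t$ satisfy

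$$L_\Omega(\theta_t',\hat y_\Omega(\theta_t))\to0\quad\Longrightarrow\quad\hat y_\Omega(\theta'_t)-\hat y_\Omega(\theta_t)\to0.\tag{5}$$

In type I, change signs so that $F=\hat y_\Omega$ and $G=\hat y_\Psi$. Write $\theta_t=Xq^{(t)}+b$, $y_t=F(\theta_t)$ and $z_{t+1}=X^\top y_t+c$. These sequences are bounded. For $t\ge1$, the energy $E_t=\Psi(q^{(t)})-c^\top q^{(t)}-\Omega^*(\theta_t)$ is bounded and satisfies

$$E_t-E_{t+1}=L_\Psi(z_{t+1},q^{(t)})+L_\Omega(\theta_{t+1},y_t).$$

The losses are therefore summable, and (5) gives $q^{(t+1)}-q^{(t)}\to0$.

In type II, change signs so that the non-affine layer is $\hat y_\Omega$. Eliminating the affine layer shows that the outputs $v_t$ of $\hat y_\Omega$ obey $v_{t+1}=\hat y_\Omega(Wv_t+a)$ with $W$ symmetric. The bounded sequence

$$V_t=\Omega(v_t)+\Omega(v_{t+1})-v_t^\top Wv_{t+1}-a^\top(v_t+v_{t+1})$$

satisfies $V_t-V_{t+1}=L_\Omega(Wv_{t+1}+a,v_t)$. By (5), $v_{t+2}-v_t\to0$. The queries are affine images of the $v_t$, so $q^{(t+2)}-q^{(t)}\to0$.

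**Conventions for the constructions.** Let $\varphi$ be a bounded member of the pair $(f,g)$, and let $\gamma$ be the other member. By Lemma 8 and a common change of sign, assume that $\varphi$ satisfies (4). From now on, $\Phi$ is $\varphi$-triangular and $\Gamma$ is $\gamma$-triangular.

**Oscillation in type II.** A non-constant affine map is unbounded, so $\gamma$ is the affine map. By (4), $\varphi$ itself is FY. The matrix of $\gamma$ then has a negative eigenvalue, since the type is not I. Thus $\Gamma(p)=-p$ and $\Phi(u)=\mathrm{clip}(2u)$ are fields, by (3) and Lemma 8.

Their composition, in either order, is $u\mapsto-\mathrm{clip}(2u)$. On $[-2,2]$, with readout $(u+2)/4$, it simulates with delay one a map $h_0$ that equals $\frac34$ on $[0,\frac38]$ and $\frac14$ on $[\frac58,1]$. Apply Lemma 10 with $\epsilon=\frac18$. Starting from the nonempty open set $\{q\in\operatorname{int}\mathcal Q:r(q)>\frac58\}$, the readout alternates between these two intervals forever.

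**A clock in type III.**

**Lemma 11 (Clock).** *In type III there are triangular maps $\Phi^{\rm c},\Gamma^{\rm c}$ such that $\Theta=\Gamma^{\rm c}\circ\Phi^{\rm c}$ has a cycle $w_0,\dots,w_{P-1}$ with the following properties. The period $P$ is a multiple of four. The points $w_j$ are distinct vertices of a polytope. Near $w_0$, we have $\|\Theta^P(w)-w_0\|\le\frac12\|w-w_0\|$.*

*Proof.* Let $Z_P$ be the vertex set of a regular $P$-gon centered at the origin. If $4\mid P$, both $R_{2\pi/P}$ and $-R_{2\pi/P}$ act on $Z_P$ as a single cycle. Indeed, the latter advances by $1+P/2$ places, and this number is coprime to $P$. We distinguish four exhaustive cases.

*Case 1: $\gamma$ is not a gradient.* Apply Lemma 7 to $\gamma$. If $\tau=0$, take $\Gamma^{\rm c}=J$ and $P=4$. Otherwise $\Gamma^{\rm c}=\operatorname{sign}(\tau)R_{2\pi/P}$ is a field for every large multiple $P$ of four. Take $\Phi^{\rm c}$ to be the staircase $I^{Z_P}$. Then $\Theta$ cycles through $Z_P$ and is constant near each vertex.

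*Case 2: $\gamma$ is a gradient and $\varphi$ is not.* By Lemma 7, we can take $\Gamma^{\rm c}=\pm I$, and $\tau I+J\in\mathcal K(\varphi)$ for some $\tau$. Let $P$ be a large multiple of four, put $\alpha=2\pi/P$, and set

$$\Phi^{\rm c}=\sin\alpha\,(\tau I+J)+(\cos\alpha-\tau\sin\alpha)\,I^{Z_P}.$$

Both coefficients are positive, so this is a field. It agrees with $R_\alpha$ on $Z_P$. Near each vertex, its Lipschitz constant is $\sin\alpha\sqrt{1+\tau^2}\le\frac12$.

*Case 3: both maps are gradients and $\varphi$ is not monotone.* Again take $\Gamma^{\rm c}=\pm I$. Lemma 8 now applies to $-\varphi$ as well, and $\mathcal K(-\varphi)=-\mathcal K(\varphi)$. So $\mathcal K(\varphi)$ contains every coordinatewise continuous piecewise linear map.

Choose a square whose vertices $w_0,\dots,w_3$ have distinct first coordinates and distinct second coordinates. A coordinatewise map $\Phi^{\rm c}$ can then be made constant near each $w_j$, with value $(\Gamma^{\rm c})^{-1}w_{j+1}$, indices being taken modulo four.

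*Case 4: $\varphi$ is FY and $\gamma$ is a gradient.* Since the type is III, $\gamma$ is neither monotone nor affine. Fix a mollification $\tilde\gamma$ with the same two properties. Its Jacobian is symmetric and non-constant. The vectors $a$ for which $z\mapsto a^\top D\tilde\gamma(z)a$ is non-constant therefore form a dense set. Those for which it takes a negative value form a nonempty open set. For an $a$ in both sets, this continuous function takes two different negative values.

Use two levels, $(u,v)\in\mathbb R\times\mathbb R^2$. On the first, put

$$\Phi^{\rm c}_1(u)=\mathrm{clip}(2u),\qquad\Gamma^{\rm c}_1(p_1)=-p_1,$$

so that $u$ alternates between $1$ and $-1$. For the second, use (3) with $U=ae_1^\top$, letting $p_1=\pm1$ select the two negative values. Add an undriven field (3) with $U=ae_2^\top$, and rescale. This gives a field with

$$\Gamma^{\rm c}_2(1,p_2)=-p_2,\qquad\Gamma^{\rm c}_2(-1,p_2)=-\operatorname{diag}(s,1)\,p_2,$$

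where $s>0$ and $s\ne1$.

For $|t|<1$, let $S_-=\begin{pmatrix}1&t\\t&1\end{pmatrix}$. The polar decomposition $\operatorname{diag}(s,1)S_-=R_\alpha\Sigma$ has $\Sigma$ positive definite, $|\alpha|<\pi/2$, and

$$\tan\alpha=\frac{t(1-s)}{1+s}.$$

Choose $t$ so that $\alpha=2\pi/P'$ for a large even $P'$. Put $S_+=\Sigma^{-1}$ and $Z=Z_{P'}$. By Lemma 9, choose $\Phi^{\rm c}_2$ to act as a staircase for $S_+$ on $Z$ when $u=1$, and as a staircase for $S_-$ on $-S_+Z$ when $u=-1$. For $v\in Z$, the map $\Theta$ acts by

$$(1,v)\mapsto(-1,-S_+v)\mapsto(1,\operatorname{diag}(s,1)S_-S_+v)=(1,R_\alpha v).$$

This gives a cycle of length $P=2P'$, and $\Theta$ is constant near each of its points. The points are the vertices of two convex polygons in parallel planes, so all are vertices of their convex hull. ∎

**Universality in type III.** Fix a clock. Its period $P$ depends only on the architecture. Given $h$ and $\epsilon$, the density of one-hidden-layer ReLU networks in the continuous functions on a cube (Leshno et al., 1993) provides

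$$\tilde h(s)=\sum_ic_i\,(a_i^\top s+b_i)_+,\qquad a_i,c_i\in\mathbb R^k,$$

with $\tilde h([0,1]^k)\subseteq(0,1)^k$ and $\|\tilde h-h\|_\infty<\epsilon$. For $\xi=(\xi',\xi'')\in\mathbb R^k\times\mathbb R^k$, define the ridge sums

$$\begin{aligned}
\phi_0(\xi)&=(\xi',0),&\phi_1(\xi)&=\textstyle\sum_i(a_i,c_i)\,(a_i^\top\xi'+c_i^\top\xi''+b_i)_+,\\
\phi_2(\xi)&=(0,\xi''),&\phi_3(\xi)&=(\xi'+\xi'',\,\xi'+\xi''),
\end{aligned}$$

and let $\phi_j=\mathrm{id}$ for $4\le j<P$. The second half of $\phi_1(\xi',0)$ is $\tilde h(\xi')$. Hence

$$\phi_{P-1}\circ\dots\circ\phi_0(\xi)=\big(\tilde h(\xi'),\tilde h(\xi')\big).\tag{6}$$

By Lemma 7, one of $I,-I,J$ lies in $\mathcal K(\gamma)$. Let $B$ apply it to every pair $(\xi'_i,\xi''_i)$. Then $B\in\mathcal K(\gamma)$ is orthogonal and $B^P=I$.

Append to the clock a last level $x\in\mathbb R^{2k}$, on which $\Gamma$ acts as $B$. By Lemma 9, let the last level of $\Phi$ equal $B^j\phi_j(B^{-j}x)$ when the clock is at $w_j$. We require this for $x$ in a cube containing all the intermediate states that arise from $[0,1]^{2k}$.

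Starting at $(w_0,\xi)$, after $j\le P$ steps of $\Gamma\circ\Phi$ the last level is $B^j\phi_{j-1}\circ\dots\circ\phi_0(\xi)$. After $P$ steps it equals (6), which lies in $(0,1)^{2k}$.

Let $\mathcal W$ be a small closed ball around $w_0$. By Lemma 11 and uniform continuity, $\Gamma\circ\Phi$ $\epsilon$-simulates $h$ with delay $P$, using

$$\mathcal Q=\mathcal W\times[0,1]^{2k},\qquad e(s)=(w_0,s,s),\qquad r(w,\xi',\xi'')=\xi'.$$

If $\varphi=f$, Lemma 10 finishes the proof.

If $\varphi=g$, we need the opposite composition $\Phi\circ\Gamma$. Put

$$r'=r\circ\Gamma,\qquad e'(s)=\big(\Phi^{\rm c}(w_{P-1}),\,B^{-1}(s,s)\big).$$

The readout $r'$ is linear because the last level of $\Gamma$ is $B$. Moreover, $\Gamma\circ e'=e$. Take a closed cube $\mathcal B$ whose interior contains $e'([0,1]^k)$ and the compact set $\Phi\circ(\Gamma\circ\Phi)^{P-1}(\mathcal Q)$. Since

$$\Gamma\circ(\Phi\circ\Gamma)^P=(\Gamma\circ\Phi)^P\circ\Gamma,$$

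the map $\Phi\circ\Gamma$ satisfies Definition 2 on $\Gamma^{-1}(\mathcal Q)\cap\mathcal B$, with $e'$ and $r'$. Lemma 10, with the two names exchanged, completes the proof of Theorem 3.

**The corollary.** In types II and III, some network $\frac18$-simulates the alternating map $h_0$ above, with some delay $P$. It can be chosen bias-free if $f(0)\neq0$. By robustness, $q^{(t+P)}-q^{(t)}\not\to0$ on a nonempty open set of parameters and queries. This proves part 1. An orbit of least period at least three excludes types I and II, which proves part 2. ∎

### B.2 Proof of Proposition 5

We repeat the construction, measuring errors in the maximum norm. All implicit constants are independent of $k$.

Approximate each of the finitely many given functions once by a ReLU network. Each coordinate of $h$ then contributes $O(1)$ ridges to $\phi_0,\dots,\phi_{P-1}$. Each ridge involves at most $\Delta+1$ pairs $(\xi'_i,\xi''_i)$, and each pair is involved in $O(1)$ ridges. Conjugation by $B$ preserves these properties. All intermediate states are therefore $O(1)$, so the cutoffs and the constant $\kappa$ in Lemma 9 can be fixed independently of $k$.

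The last levels of $\Phi$ and $\Gamma$ are thus sums of $O(k)$ *local* fields. Each reads the clock and at most $\Delta+1$ pairs, and writes only to those pairs. Up to relabeling, these fields come from a fixed finite list, and each pair is written to by $O(1)$ of them.

It follows that $\Phi$ and $\Gamma$ are bounded and equicontinuous on cubes of any fixed radius, uniformly in $k$. Conditions 2 and 3 of Definition 2 also hold with margins independent of $k$, for either order of composition. The size of the permitted perturbations, and the radius of the cube on which they are measured, can therefore be chosen independently of $k$.

Perform Step 1 of Lemma 10 once for the clock and once for each member of the finite list, viewing that member as a field on its own pairs. Step 2 only adds a driver of fixed dimension, so the same uniformity holds there. We obtain $O(k)$ terms on the last level and $O(1)$ terms on the earlier levels. Their coefficients lie in a fixed finite set of rationals.

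In Step 3, keep $\omega_j=\delta^j$ for the last level, and use $\omega_j=k\delta^j$ for every earlier level. The $O(k)$ terms of the last level now change each earlier level by a total of $O(k)\cdot\delta/k=O(\delta)$. Hence $\delta$ can be fixed. Each summand added for injectivity changes only its own coordinate, so its coefficient can be fixed too.

The common denominator $L$ is now bounded, and the coefficients sum to $O(k)$. The width is $L$ times this sum, which is $O(k)$. ∎

### B.3 Proof of Proposition 6

Choose the smallest $p$ for which a list $z_1,\dots,z_p$ violates cyclic monotonicity, and put $q_i=g(z_i)$. A permutation maximizing $\sum_iq_i^\top z_{\pi(i)}$ must be a single $p$-cycle, since no shorter cycle improves on the identity. Relabel so that $i\mapsto i+1\pmod p$ is optimal.

Every solvable linear program has a strictly complementary primal-dual solution (Goldman and Tucker, 1956). For the assignment problem, this gives numbers $a_i,b_j$ with

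$$q_i^\top z_j+b_j\le a_i,$$

where equality holds exactly when some optimal permutation sends $i$ to $j$. Call such pairs $(i,j)$ *tight*.

We claim that the optimal permutation is unique. Suppose $\pi'$ is another one, and let $\nu(i)=\pi'(i)-1$. If $\nu(i)\ne i$, the cyclic arc $A_i=\{\nu(i)+1,\dots,i\}$ has fewer than $p$ elements. Its consecutive pairs, together with $(i,\pi'(i))$, form a tight cycle. The value of this cycle is $\sum_{j\in A_i}(a_j-b_j)$. By minimality of $p$, this is at most $\sum_{j\in A_i}q_j^\top z_j$. Hence $(j,j)$ is tight for every $j\in A_i$.

Along a nontrivial cycle of $\nu$, the arcs $A_i$ are adjacent and close up, so they cover all indices. Every pair $(j,j)$ is then tight and the identity is optimal, a contradiction. This proves the claim.

Consequently, $j=i+1$ is the unique maximizer of $q^\top z_j+b_j$ for all $q$ in a small closed ball around $q_i$. These balls are disjoint. Shift the $b_j$ to be nonnegative, and let $X$ contain $\lceil e^{\beta b_j}\rceil$ copies of the row $z_j^\top$. As $\beta\to\infty$,

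$$X^\top\mathrm{softmax}(\beta Xq)\to z_{i+1}$$

uniformly on the $i$th ball. Since $g$ is continuous near $z_{i+1}$ and $g(z_{i+1})=q_{i+1}$, every sufficiently large $\beta$ has the required property. ∎
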